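# Optimal single-loop algorithms for convex optimization problems with randomly oriented equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, minimizing a smooth strongly convex function $f$ subject to $Ex=0$ takes on the order of $\sqrt{\kappa_f\kappa_E}$ matrix-vector products per digit of accuracy, where $\kappa_f$ and $\kappa_E$ are the two condition numbers. We study this cost in high dimension when $f$ is arbitrary and the eigenvectors of $E$ are uniformly random. If the square roots of the nonzero eigenvalues have a nondecreasing density $\varphi$, the optimal cost is, up to constant factors,
$$\Big(1+\int\sqrt{\varphi(\omega)}\,\frac{d\omega}{\omega}\Big)^2\sqrt{\kappa_f}\;+\;\sqrt{\kappa_E}.$$
Hence the accelerated rate is set by the larger condition number precisely when this integral stays bounded. A single-loop algorithm with one gradient and one product per iteration attains the bound. The matching lower bound applies to all adaptive randomized algorithms and follows from a conservation law for matrix-vector products. For any density that is bounded below, the two bounds agree up to a logarithmic factor.

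## I. Introduction

Two condition numbers govern first-order methods for strongly convex problems with linear equality constraints: $\kappa_f$ for the objective, and $\kappa_E$ for the positive semidefinite constraint matrix. Ozaslan, Wu, Chen, Georgiou, and Jovanović [1] asked whether the rate of a single-loop method can depend only on the larger of the two. Using Nevanlinna-Pick interpolation, they matched the rate of gradient descent when $\kappa_E<\kappa_f/2$. The sequel [2] needs $O(\max(\kappa_f,\kappa_E))$ iterations per digit without this restriction.

For accelerated methods, the worst-case answer is negative. The optimal number of products per digit is of order $\sqrt{\kappa_f\kappa_E}$ [3], [4], and this remains the benchmark for recent algorithms [5], [6]. The hard instances, however, align the objective with the eigenvectors of the constraint matrix. In the experiments of [1], [2], the constraint matrix is instead drawn at random. It is natural to ask whether the product survives in that setting.

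Existing theory for random matrices does not settle this. Average-case analysis treats a quadratic defined by a single matrix through orthogonal polynomials [7], [8]. There, for a positive spectral density, the asymptotic rate is the same as in the worst case [9]. Message passing handles nonlinear problems with rotationally invariant matrices [10], [11], also when only matrix-vector products are used [12]. Optimality theorems at a fixed iteration budget concern statistical estimation, either with independent entries [13], [14] or with an arbitrary function of the matrix applied at unit cost [15].

In this paper, we charge for every individual product and determine the optimal cost. When the nonzero eigenvalues of $E$ are spread uniformly, it is $\sqrt{\kappa_f}+\sqrt{\kappa_E}$. When their square roots are spread uniformly, it is $\sqrt{\kappa_f}\log^2\kappa_E+\sqrt{\kappa_E}$. As small eigenvalues become more frequent, the cost approaches the worst-case product. Our algorithm splits the projection onto the feasible set into polynomial components and refreshes those of high degree rarely. Our lower bound shows that components of different degrees compete for one budget, regardless of how an algorithm mixes its queries.

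Section II describes the model. In Section III, we construct the algorithm and bound its rate. In Section IV, we prove the lower bounds and obtain the main result, Theorem 3. Section V concludes, and the Appendix contains the probabilistic arguments.

## II. Problem formulation and a class of algorithms

We study a sequence of problems, indexed by the dimension $n$,
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad Ex=0. \tag{1}$$
A constraint $Ax=0$ corresponds to $E=A^\top A$.

**Assumption 1.** $E=O\Lambda O^\top$, where $O$ is a Haar-distributed orthogonal matrix and $\Lambda$ is a deterministic diagonal matrix with entries in $\{0\}\cup[1/\kappa_E,1]$. The empirical distribution of these entries converges weakly to a measure $\nu$ with infinite support and $\nu(\{0\})=1-\alpha\in(0,1)$.

**Assumption 2.** The function $f$ is deterministic and $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\nabla f(0)\ne0$.

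The last condition only excludes a case in which the solution $x^\star$ is zero. The objective need not be quadratic or separable, and it may vary arbitrarily with $n$. We set
$$\kappa_f=L/m,\qquad \varepsilon=\kappa_f^{-1/2},\qquad \gamma=\sqrt{mL},\qquad \beta=\sqrt{\alpha(1-\alpha)}.$$
The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$. The symbol $o(1)$ denotes a scalar or vector whose norm tends to zero in probability as $n\to\infty$, with $\nu,m,L$ and the number of iterations fixed.

### A. Algorithm representation

Algorithms may be nonlinear, adaptive, and randomized. They know $m,L,\nu$ and access $E$ only through products $v\mapsto Ev$. We record a run as a *transcript*, which grows a subspace $S$ from $\{0\}$ by two kinds of moves.

- An *insertion* adjoins a vector computed from the information gathered so far. If $S$ grows, the new unit direction, orthogonal to the old $S$, is called a *root*.
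- A *product* adjoins $Ev$ for some $v\in S$. If $S$ grows, the new unit direction is called an *innovation*.

Every query is inserted before it is multiplied. If $U$ and $G$ are the spans of the roots and of the innovations, then $S=U\oplus G$ is an orthogonal sum. We write $\Pi$ for the orthogonal projector onto $U$. Later moves do not change $\Pi w$ for a vector $w$ that is already in $S$.

**Lemma 1.** For any transcript with at most $(\log n)^3$ moves, the following hold.

(a) For every continuous function $\psi$ on $\{0\}\cup[1/\kappa_E,1]$, we have $\|\Pi\psi(E)\Pi-(\int\psi\,d\nu)\Pi\|=o(1)$.

(b) Let $F_1,F_2:\mathbb R^n\to\mathbb R^n$ be deterministic, with Lipschitz constants and $\|F_i(0)\|$ bounded in $n$. Uniformly over $g_1,g_2$ in the unit ball of $G$,
$$\langle F_1(g_1),F_2(g_2)\rangle=\mathbb E\langle F_1(\xi_1),F_2(\xi_2)\rangle+o(1),$$
where $\xi_1,\xi_2$ are centered and jointly Gaussian with $\mathbb E\,\xi_i\xi_j^\top=\langle g_i,g_j\rangle I/n$.

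(c) Let $W$ be a deterministic matrix of bounded norm, and let $S'$ be the space after a fixed move. The projection of $Wg$ onto $S'$ is $o(1)$, uniformly over unit vectors $g\in G$ orthogonal to $S'$.

*Proof:* See the Appendix. ∎

By (a), for finitely many fixed continuous functions $\psi_i$ and bounded vectors $u_i\in U$,
$$\Big\|\sum_i\psi_i(E)u_i\Big\|^2=\int\Big\|\sum_i\psi_i(\sigma)u_i\Big\|^2d\nu(\sigma)+o(1). \tag{2}$$

### B. Design specifications

*1) Single loop:* An iteration uses one gradient of $f$ and at most one product with $E$.

*2) Linear convergence:* Let $k(\delta)$ be the least number of iterations after which some single-loop algorithm returns $\hat x$ with
$$\mathbb P\big(\|\hat x-x^\star\|\le\delta\|x^\star\|\big)\to1$$
for every sequence of objectives satisfying Assumption 2. We seek the order of $k(\delta)/\log(1/\delta)$ for small $\delta$.

### C. Spectral quantities

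Let $P$ be the orthogonal projector onto the null space of $E$, and let $\mathbf 1_0$ be the indicator of $\{0\}$. The function
$$T=(\mathbf 1_0-(1-\alpha))/\beta$$
has mean zero and unit norm in $L^2(\nu)$, and $P=(1-\alpha)I+\beta T(E)$. We expand $T=\sum_{j\ge1}c_jp_j$ in the orthonormal polynomials $p_j$ of $\nu$. The optimal mean-square residual of degree $j$ (cf. [7], [8]) is
$$\lambda_j=\min\Big\{\int_{\sigma>0}p^2\,d\nu:\ \deg p\le j,\ p(0)=1\Big\}.$$
Minimizing $(1-\alpha)(1-y)^2+\lambda_jy^2$ over the value $y$ of a polynomial at zero gives
$$\sum_{i>j}c_i^2=\frac{\lambda_j}{\alpha(1-\alpha+\lambda_j)}\asymp\lambda_j. \tag{3}$$
Our bounds involve
$$\tau=\sum_{j\ge0}\lambda_j,\qquad \chi=\Big(\sum_{\ell\ge0}b_\ell\Big)^2,\qquad b_\ell=\sqrt{2^\ell\lambda_{2^\ell-1}}.$$
Since $\lambda_j$ is nonincreasing, $\tau\le\sum_\ell b_\ell^2\le2\tau$. The Chebyshev polynomial of degree $j$ for $[1/\kappa_E,1]$, normalized to equal one at zero, is bounded by $2e^{-2j/\sqrt{\kappa_E}}$ on that interval. Hence the terms with $2^\ell>\kappa_E$ contribute $O(1)$ to $\sum_\ell b_\ell$, and the Cauchy-Schwarz inequality gives
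$$\alpha\le\tau\le\chi\lesssim\tau\log(2\kappa_E). \tag{4}$$

Suppose that, under $\nu$ conditioned on $\sigma>0$, the variable $\omega=\sqrt\sigma$ has a density. We denote it by $\varphi$, set it to zero below $\kappa_E^{-1/2}$, and define
$$\mathcal I=\int_{\kappa_E^{-1/2}}^1\sqrt{\varphi(\omega)}\,\frac{d\omega}\omega .$$
For $E=A^\top A$, the function $\varphi$ is the density of the nonzero singular values of $A$.

## III. Algorithm synthesis

We build the algorithm as a feedback interconnection of an objective block and a constraint block. A small-gain argument then certifies its rate.

### A. From optimality conditions to a feedback loop

As in Peaceman-Rachford splitting [16], let
$$s^\star=x^\star+\nabla f(x^\star)/\gamma,\qquad w^\star=x^\star-\nabla f(x^\star)/\gamma .$$
The optimality conditions read $s^\star=(2P-I)w^\star$. The next result shows that both vectors are generated by a single element of the root space. Throughout, $\xi\sim\mathcal N(0,I/n)$.

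**Proposition 1.** After replacing $f$ by $f(t\,\cdot)/t^2$ for a deterministic $t>0$, there is an $\eta\in[\frac{\alpha m}{1-\alpha},\frac{\alpha L}{1-\alpha}]$ for which $X=\operatorname{prox}_{f/\eta}$ satisfies
$$\mathbb E\|X(\xi)\|^2=\mathbb E\langle X(\xi),\xi\rangle=\alpha .$$
Let $Y(\xi)=(X(\xi)-\alpha\xi)/\beta$. Any transcript of bounded length can be continued by $O(\log^2n)$ moves so that there are unit vectors $r\in U$ and $g\in G$ with
$$g=T(E)r+o(1),\qquad r=Y(g)+o(1), \tag{5}$$
$$x^\star=Pg+o(1)=\alpha g+\beta r+o(1),\qquad\nabla f(x^\star)=\eta(I-P)g+o(1). \tag{6}$$

*Proof:* See the Appendix. ∎

The rescaling preserves $m$, $L$, and relative errors, and our algorithm commutes with it. We therefore take $t=1$, so that $\|x^\star\|^2=\alpha+o(1)$. The continuation is used only in the analysis.

### B. The objective block

This block maps an input sequence $s^k$ to an output sequence $w^k$. Its averaging is that of the accelerated method in [17]. With $x^{-1}=\bar x^{-1}=0$,
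$$\begin{aligned}
y^k&=(1-\varepsilon)\bar x^{k-1}+\varepsilon x^{k-1},\\
x^k&=\big(s^k+x^{k-1}-(\nabla f(y^k)-my^k)/\gamma\big)/(2+\varepsilon),\\
\bar x^k&=(1-\varepsilon)\bar x^{k-1}+\varepsilon x^k,\\
w^k&=2x^k-s^k .
\end{aligned}\tag{7}$$
Define the nonnegative, convex, $L$-smooth function
$$\tilde f(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle-\tfrac m2\|x-x^\star\|^2$$
and the storage function $V_k=(2+\varepsilon)\|x^k-x^\star\|^2+\frac4m(1-\varepsilon)\tilde f(\bar x^k)$.

**Lemma 2.** For every input sequence,
$$(1+\varepsilon/3)\big(\|w^k-w^\star\|^2+V_k\big)\le\|s^k-s^\star\|^2+V_{k-1}.$$

*Proof:* Let $e=x^k-x^\star$, $e_-=x^{k-1}-x^\star$, and $d=\nabla\tilde f(y^k)/\gamma$. Then $s^k-s^\star=(2+\varepsilon)e-e_-+d$ and $w^k-w^\star=e_--\varepsilon e-d$. Therefore
$$\|s^k-s^\star\|^2-\|w^k-w^\star\|^2=(2+4\varepsilon)\|e\|^2-2\|e_-\|^2+2\|e-e_-\|^2+4\langle d,e\rangle .$$
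We apply the descent lemma to $\tilde f$ along the step
$$\bar x^k-y^k=\varepsilon(e-e_-)=(1-\varepsilon)(\bar x^{k-1}-y^k)+\varepsilon(x^\star-y^k)+\varepsilon e .$$
Convexity, the cocoercivity bound $\tilde f(y^k)+\langle\nabla\tilde f(y^k),x^\star-y^k\rangle\le-\frac m2\|d\|^2$, and $L\varepsilon^2=\gamma\varepsilon=m$ give
$$\tfrac4m\big(\tilde f(\bar x^k)-(1-\varepsilon)\tilde f(\bar x^{k-1})\big)+2\varepsilon\|d\|^2\le2\|e-e_-\|^2+4\langle d,e\rangle .$$
Moreover, $\frac\varepsilon3\|w^k-w^\star\|^2\le\varepsilon(\|e_-\|^2+\|e\|^2+\|d\|^2)$. Combining these three relations yields
$$\|s^k-s^\star\|^2+V_{k-1}\ge(1+\tfrac\varepsilon3)\|w^k-w^\star\|^2+(2+3\varepsilon)\|e\|^2+\tfrac4m\tilde f(\bar x^k).$$
The last two terms add up to at least $(1+\varepsilon/3)V_k$. ∎

### C. The constraint block

*1) Reflection in root coordinates:* At iteration $k$, insert $w^k$. The space $S$ is spanned by the roots and the products obtained so far. We can thus find $\hat w^k\in U$ such that $w^k-\hat w^k$ is a combination of earlier products. Set
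$$\begin{bmatrix}u^k\\ v^k\end{bmatrix}=\begin{bmatrix}1-2\alpha&2\beta\\2\beta&2\alpha-1\end{bmatrix}\begin{bmatrix}\Pi w^k\\ \frac{1-\alpha}\beta(\hat w^k-\Pi w^k)\end{bmatrix}. \tag{8}$$
This step uses no new product. For $k<0$ we put $w^k=u^k=v^k=0$.

**Lemma 3.** Continue the transcript as in Proposition 1. There are $u^\star,v^\star\in U$ with $s^\star=u^\star+T(E)v^\star+o(1)$ such that, whenever $w^k$ is bounded in probability,
$$\|u^k-u^\star\|^2+\|v^k-v^\star\|^2\le\|w^k-w^\star\|^2+o(1).$$

*Proof:* We have $P\hat w^k=Pw^k$. Lemma 1(a) gives $\|\hat w^k\|\lesssim\|w^k\|$ with probability tending to one, and
$$\tfrac{1-\alpha}\beta(\hat w^k-\Pi w^k)=\Pi T(E)w^k+o(1).$$
The matrix in (8) is orthogonal. Let $(u^\star,v^\star)$ be its image of $(\Pi w^\star,\Pi T(E)w^\star)$. By (2), the map $(u,v)\mapsto u+T(E)v$ on $U\times U$ has norm $1+o(1)$. So does its adjoint $w\mapsto(\Pi w,\Pi T(E)w)$, and the inequality follows.

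By (5) and (6), $w^\star=a_0r+a_1T(E)r+o(1)$ for bounded scalars $a_0,a_1$. The adjoint maps this vector to $(a_0r,a_1r)+o(1)$. The matrix in (8) represents multiplication by $2\cdot\mathbf 1_0-1$ in the basis $(1,T)$. Hence $u^\star+T(E)v^\star=(2P-I)w^\star+o(1)$. ∎

*2) Multirate implementation:* The ideal feedback $s^{k+1}=u^k+T(E)v^k$ would require a projection at every iteration. Instead, we split $T$ by degree and allocate products with the square-root rule of multilevel Monte Carlo [18]. Let $J=2^{\ell_*}-1$ be the least number of this form with
$$J\ge C_0(\chi\sqrt{\kappa_f}+\sqrt{\kappa_E}),$$
where $C_0\ge1$ is a large constant that depends only on $\alpha$. Define
$$T_\ell=\sum_{2^\ell\le j<2^{\ell+1}}c_jp_j\quad(0\le\ell<\ell_*),\qquad T_{\ell_*}=\sum_{j>J}c_jp_j .$$

For $0\le\ell\le\ell_*$, let $n_\ell$ be the least power of two with
$$1/n_\ell\le b_\ell/(2\sqrt\chi)+2^{\ell-\ell_*-2}.$$
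Since $\sum_\ell1/n_\ell\le1$, Kraft's construction gives disjoint arithmetic progressions with steps $n_\ell$. Level $\ell$ receives the products of the iterations in its progression. It divides time into windows of length $N_\ell=2^{\ell+1}n_\ell$, and so has $2^{\ell+1}$ products per window. We have $N_\ell\le2^{\ell+3}\sqrt\chi/b_\ell$, and with (3),
$$N_\ell\le16(J+1),\qquad\sum_{\ell<\ell_*}\|T_\ell\|_\nu^2\,N_\ell\lesssim\chi . \tag{9}$$

Let $\bar v_{\ell,h}$ be the average of $v^k$ over window $h$, that is, over $hN_\ell\le k<(h+1)N_\ell$. During window $h+1$, level $\ell$ computes an output $z_{\ell,h}$. For $\ell<\ell_*$, this output is $z_{\ell,h}=T_\ell(E)\bar v_{\ell,h}$.

The last level uses iterative refinement. Let $q_0$ attain $\lambda_J$, and let $q$ be the normalized Chebyshev polynomial of degree $J$, so that $q(0)=1$ and $|q|\le1/3$ on $[1/\kappa_E,1]$. Let $\Theta_i$ be the component of $q_0q^i/\beta$ that is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $J$. Then
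$$\Theta_0=0,\qquad\|\Theta_i-T_{\ell_*}\|_\nu\le3^{-i}\sqrt{\lambda_J}/\beta. \tag{10}$$
Writing $\bar v_h=\bar v_{\ell_*,h}$, the output is the finite sum
$$z_{\ell_*,h}=\sum_{i\ge0}\Theta_i(E)(\bar v_{h-i}-\bar v_{h-i-1})=\sum_{i\ge1}(\Theta_i-\Theta_{i-1})(E)\,\bar v_{h-i}.$$
This takes $2J$ products per window. The first $J$ give $E^j\bar v_h$ for $j\le J$. The other $J$ update $\hat z_h=q(E)\hat z_{h-1}+q_0(E)(\bar v_h-\bar v_{h-1})$, starting from $\hat z_{-1}=0$. The output differs from $\hat z_h/\beta$ by a known combination of the stored vectors $E^j\bar v_{h'}$ with $j\le J$ and $h'\le h$.

We close the loop with $s^0=0$ and
$$s^{k+1}=u^k+\sum_{\ell=0}^{\ell_*}z_{\ell,\,\lfloor k/N_\ell\rfloor-2}. \tag{11}$$

### D. Convergence rate

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N=\chi\sqrt{\kappa_f}+\sqrt{\kappa_E}$. For every fixed $k$, with probability tending to one, the single-loop algorithm (7), (8), (11) satisfies
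$$\|x^k-x^\star\|\le CN^2e^{-k/(CN)}\|x^\star\|.$$

*Proof:* Run the algorithm through iteration $k$, and continue the transcript as in Proposition 1. The vectors $x^\star$ and $\nabla f(x^\star)$ are bounded in probability. By induction, so are all the iterates.

Define $\rho$ by $\rho^{-2}=\exp\big(1/(48(J+1))\big)$, and let
$$\mathcal E=\sum_{-\infty<j<k}\rho^{-2j}\|v^j-v^\star\|^2 .$$
We subtract $u^\star+\sum_\ell T_\ell(E)v^\star$ from (11) and apply (2). The constant term and the different levels are mutually orthogonal in $L^2(\nu)$, so their squared errors add. We bound their contributions to $\sum_{j=0}^k\rho^{-2j}\|s^j-s^\star\|^2$ separately.

At a level $\ell<\ell_*$, each $v^j$ has weight $1/N_\ell$ in one average. That average is used $N_\ell$ times, at most $3N_\ell$ iterations after $j$. By Jensen's inequality and (9), the level contributes at most
$$\|T_\ell\|_\nu^2\,\rho^{-6N_\ell}\mathcal E\le\|T_\ell\|_\nu^2\,(1+N_\ell/J)\,\mathcal E .$$
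At the last level, the error in $L^2(\nu)$ is $\sum_{i\ge1}(\Theta_i-\Theta_{i-1})(\bar v_{h-i}-v^\star)$. Its $i$th term is delayed by at most $(i+3)N_{\ell_*}$. By Minkowski's inequality, (10), and $\lambda_J\le\tau/J$, this level contributes at most
$$\Big(\sum_{i\ge1}\|\Theta_i-\Theta_{i-1}\|_\nu\,e^{(i+3)/6}\Big)^2\mathcal E\lesssim\lambda_J\,\mathcal E\le\frac\chi J\,\mathcal E .$$
The term $u^j-u^\star$ is delayed by one step, which costs a factor $\rho^{-2}\le1+1/J$. Using $\sum_\ell\|T_\ell\|_\nu^2=1$, (9), and Lemma 3, we obtain
$$\sum_{j=0}^k\rho^{-2j}\|s^j-s^\star\|^2\le\Big(1+\frac{C\chi}J\Big)\sum_{j<k}\rho^{-2j}\|w^j-w^\star\|^2+o(1),$$
where $C$ does not depend on $C_0$.

Choose $C_0$ so that both $1+C\chi/J$ and $\rho^{-2}$ are at most $1+\varepsilon/3$. Multiply the inequality of Lemma 2 at time $j$ by $\rho^{-2j}$ and sum over $0\le j\le k$. After cancellation,
$$\rho^{-2k}V_k\le V_{-1}+48(J+1)\|w^\star\|^2+o(1).$$
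By smoothness and (6), both $V_{-1}$ and $\|w^\star\|^2$ are at most $C\kappa_f\|x^\star\|^2$ with probability tending to one. The claim follows because $V_k\ge2\|x^k-x^\star\|^2$, $J\asymp N$, and $\kappa_f\lesssim N^2$. ∎

**Remark 1.** The parameters depend only on $m$, $L$, and $\nu$. Like GMRES, the algorithm stores past vectors and orthogonalizes against them. Theorem 1 counts gradients and products, and not this additional work.

## IV. Fundamental performance limits

From now on, $\kappa_E\ge4$ and $\kappa_f\ge\kappa_0$, where $\kappa_0$ is a large constant that depends only on $\alpha$. For the lower bounds, the algorithm is given $f$ in full, and only its $k\ge1$ products are counted.

### A. From algorithms to spaces of polynomials

Let $f$ be a quadratic with $\nabla f(0)\ne0$, normalized as in Proposition 1, whose Hessian $Q$ has the two eigenvalues $m$ and $L$. Then $X$ is affine, and $\eta$ is the unique solution of $\operatorname{tr}\,\eta(Q+\eta I)^{-1}=\alpha n$. The eigenvalues of $\gamma(Q+\gamma I)^{-1}$ are $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$, and they lie on opposite sides of $\alpha$. We can therefore choose the multiplicities so that $\eta\to\gamma$. Then $Y(\xi)=Y(0)+W\xi$, where
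$$\frac{\operatorname{tr}W^2}n\to\theta=1-\frac{\varepsilon}{\beta^2(1+\varepsilon)^2},\qquad\|Y(0)\|^2\to1-\theta .$$
We put $\bar\varepsilon=1/\theta-1\asymp\varepsilon$.

For $0\le t\le k$, let $S_t$ be the space after $t$ products and the insertion of the next query. For $t=k$, the inserted vector is the output $\hat x$. Let $U_t$ be the root space of $S_t$, with $U_t=\{0\}$ for $t<0$. Take $r$ and $g$ from Proposition 1, let $r_t$ be the projection of $r$ onto $U_t$, and set
$$e_t=\|r-r_t\|^2,\qquad d_t=\operatorname{dist}(g,S_t)^2 .$$
Projecting $\hat x-x^\star$ onto $G$ and using (6) gives
$$\|\hat x-x^\star\|^2/\|x^\star\|^2\ge\alpha d_k-o(1). \tag{12}$$

Call a space of vector-valued polynomials *reachable* if it arises from the constants by finitely many steps, each of which adjoins $\sigma v(\sigma)$ for some $v$ in the current space. Replacing $E$ by the variable $\sigma$ in the run produces nested reachable spaces $\mathcal S_t$ of $U_t$-valued polynomials. The map $\sum_j\sigma^ju_j\mapsto\sum_jE^ju_j$ sends $\mathcal S_t$ onto $S_t$, and by induction
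$$\dim U_t\le t+1,\qquad\dim\mathcal S_t\le2t+1,\qquad\mathcal S_t\subset\sum_{j\ge0}p_jU_{t-j}. \tag{13}$$
We write $\operatorname{dist}_\nu$ for the distance in $L^2(\nu;U)$.

**Lemma 4.** For $0\le t\le k$,
$$\sum_{j\ge1}c_j^2e_{t-j}-o(1)\le d_t\le(1+\bar\varepsilon)e_t+o(1), \tag{14}$$
$$\operatorname{dist}_\nu(Tr_t,\mathcal S_t)^2\le\bar\varepsilon e_t+o(1),\qquad e_{t-1}-e_t\le\bar\varepsilon e_t+o(1). \tag{15}$$

*Proof:* Let $g'\in G$ be the projection of $g$ onto $S_t$. By (5), $r=Y(g')+W(g-g')+o(1)$. Parts (c) and (b) of Lemma 1 give
$$1-e_t\le\|Y(g')\|^2+o(1)=1-\theta+\theta(1-d_t)+o(1).$$
This is the upper bound in (14).

Since $\nu$ has infinite support, the functions $1,\sigma,\dots,\sigma^k,T$ are linearly independent in $L^2(\nu)$. Hence (2) and (5) give $d_t=\operatorname{dist}_\nu(Tr,\mathcal S_t)^2+o(1)$. The inclusion in (13) now gives the lower bound in (14).

Since $r-r_t$ is orthogonal to $U_t$,
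$$\operatorname{dist}_\nu(Tr,\mathcal S_t)^2=e_t+\operatorname{dist}_\nu(Tr_t,\mathcal S_t)^2 .$$
With (14), this proves the first part of (15). The second part follows from (14) and $e_{t-j}\ge e_{t-1}$. ∎

Thus an algorithm must be able to apply $T(E)$ accurately to every intermediate vector $r_t$. We next limit the number of directions in which $k$ products allow this.

### B. A conservation law

Let $\mu$ be the arcsine probability measure on $[0,1]$. The next lemma extends the uniform bound on Chebyshev polynomials to arbitrary mixing of queries. Its mechanism is the one behind the Blaschke-Potapov factorization [19]: every product creates at most one new all-pass function.

**Lemma 5.** Every reachable space has an orthonormal basis in $L^2(\mu)$ whose elements satisfy $\|v(\sigma)\|^2\le2$ on $[0,1]$.

*Proof:* The substitution $\sigma=(2-z-z^{-1})/4$ carries the uniform measure on the unit circle to $\mu$. Write $v=v_0+\sum_{j\ge1}v_j(z^j+z^{-j})$ and $v^+=\sum_{j\ge0}v_jz^j$. If $\mathsf Bv^+=(v^+-v_0)/z$ denotes the backward shift, then
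$$\big((z+z^{-1})v\big)^+=zv^++\mathsf Bv^++v_1 .$$
Let $\mathcal K_i$ be the image, under $v\mapsto v^+$, of the space after $i$ steps. If $\mathcal K_i$ is $\mathsf B$-invariant, the identity shows that adjoining $\sigma v$ amounts to adjoining $zv^+$. By induction, $\mathsf B\mathcal K_{i+1}\subset\mathcal K_i$ for all $i$.

Start with an orthonormal basis of the constants and apply the Gram-Schmidt procedure. Let $v$ be the unit vector created at step $i+1$, if there is one. Then $v_0=0$, so $\langle v,w\rangle_\mu=2\langle v^+,w^+\rangle$ for every polynomial $w$. Hence $v^+$ is orthogonal to $\mathcal K_i$, and in particular to $\mathsf B^jv^+$ for all $j\ge1$. All nonconstant Fourier coefficients of $\|v^+(z)\|^2$ therefore vanish, and $\|v^+(z)\|^2=1/2$ on the circle. Finally, $v=2\operatorname{Re}v^+$ there. ∎

Define a positive definite operator $D$ on $U_k$ by $\langle u,Du\rangle=\operatorname{dist}_\nu(Tu,\mathcal S_k)^2$, and denote its eigenvalues by $D_1\le D_2\le\cdots$.

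**Lemma 6.** If the density $\varphi$ exists and is nondecreasing, then
$$\sum_{1\le i\le(\dim U_k)/2}\frac{\varphi(\omega_i)}{D_{2i}}\le26k,\qquad\omega_i=\frac i{24k}.$$

*Proof:* Define $\Gamma$ by
$$\langle u,\Gamma u\rangle=\min\Big\{\int_{\sigma>0}\|v\|^2d\nu:\ v\in\mathcal S_k,\ v(0)=u\Big\},$$
and let $\Gamma_1\le\Gamma_2\le\cdots$ be its eigenvalues. The computation that gave (3) shows that $D_i=\Gamma_i/(\alpha(1-\alpha+\Gamma_i))$. Thus $1/D_i\le1+\alpha/\Gamma_i$.

Equip $\mathcal V=(1-\sigma)\mathcal S_k$ with the norm of $L^2(\mu)$. It lies in the reachable space $\mathcal S_k+\sigma\mathcal S_k$, whose dimension is at most $6k$. By Lemma 5, evaluation at any point of $[0,1]$ has squared Frobenius norm at most $12k$ on $\mathcal V$. This has two consequences.

- The singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of evaluation at zero satisfy $\sum_i\varsigma_i^2\le12k$.
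- Since $\mu([0,\omega^2])\le\omega$, the quadratic form $\int_0^{\omega_i^2}\|\cdot\|^2d\mu$ has trace at most $i/2$. Fewer than $i$ of its eigenvalues exceed $1/2$.

In the variable $\omega=\sqrt\sigma$, we have $(1-\sigma)^2d\mu\le d\omega$. Hence, on a subspace of $\mathcal S_k$ of codimension at most $2i-2$,
$$\|v(0)\|^2\le\varsigma_i^2\|(1-\sigma)v\|_\mu^2\le2\varsigma_i^2\int_{\omega_i}^1\|v(\omega^2)\|^2d\omega .$$
Because $\varphi$ is nondecreasing, on the same subspace
$$\alpha\varphi(\omega_i)\|v(0)\|^2\le2\varsigma_i^2\int_{\sigma>0}\|v\|^2d\nu .$$
The minimizers associated with the lowest $2i$ eigenvectors of $\Gamma$ span a space of dimension $2i$, which meets this subspace nontrivially. Thus $\alpha\varphi(\omega_i)\le2\varsigma_i^2\Gamma_{2i}$, and so $\varphi(\omega_i)/D_{2i}\le\varphi(\omega_i)+2\varsigma_i^2$. A nondecreasing probability density on $[0,1]$ is at most $2$ on $[0,1/2]$. Summing over the at most $k$ indices completes the proof. ∎

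### C. Lower bounds

**Theorem 2.** Let Assumption 1 hold, with $\kappa_E\ge4$ and $\kappa_f\ge\kappa_0$, and let $\delta$ be small enough in terms of $\nu$ and $\kappa_f$. Suppose that, on the quadratics above, an algorithm with $k$ products achieves $\|\hat x-x^\star\|\le\delta\|x^\star\|$ with a probability that does not tend to zero. Then:

(i) $k\gtrsim\tau\sqrt{\kappa_f}\log(1/\delta)$;

(ii) $k\gtrsim\sqrt{\kappa_E}\log(1/\delta)$, if $\varphi$ exists and is bounded away from zero on $[\kappa_E^{-1/2},1]$;

(iii) $k\gtrsim(1+\mathcal I)^2\sqrt{\kappa_f}\log(1/\delta)$, if in addition $\varphi$ is nondecreasing.

*Proof:* Let $R=\lfloor\log_2(\alpha/(2\delta^2))\rfloor\asymp\log(1/\delta)$. There are successful runs on which all the $o(1)$ terms above are as small as we wish. By (12) and (14), such a run has $d_k\le2^{-R}$ and $e_k\le2^{-R}$.

(i) Consider a renewal process whose steps equal $j$ with probability $c_j^2$. By (3), the mean step is of order $\tau$. Let $\mathsf N_t$ be the number of steps needed to exceed $t$. The sequence $\bar e_t=\mathbb E\,\theta^{\mathsf N_t}$ equals one for $t<0$ and satisfies $\bar e_t=\theta\sum_jc_j^2\bar e_{t-j}$ for $t\ge0$. Induction in (14) and Jensen's inequality give $e_k\ge\theta^{\mathbb E\mathsf N_k}-o(1)$. By the elementary renewal theorem, $\mathbb E\mathsf N_k\le Ck/\tau+C_\nu$ for a constant $C_\nu$. Since $\log(1/\theta)\lesssim\varepsilon$, the claim follows.

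(ii) By (14) and (3), $d_k\gtrsim\lambda_k-o(1)$. Let $p$ have degree at most $k$ and $p(0)=1$. By Chebyshev's extremal theorem, the maximum of $p^2$ on $[1/\kappa_E,1]$ is at least $e^{-6k/\sqrt{\kappa_E}}$. Expansion in Legendre polynomials shows that this maximum is at most $(k+1)^2$ times the mean of $p^2$ on the interval. Thus $\lambda_k\ge c_\nu e^{-7k/\sqrt{\kappa_E}}$ for some $c_\nu>0$, and the claim follows.

(iii) We bound a trace of $D$ from above using (15), and from below using Lemma 6. Let $M=\lfloor1/(8\bar\varepsilon)\rfloor\asymp\sqrt{\kappa_f}$, where $\kappa_0$ is large enough that $M\ge4$. Take the $o(1)$ terms in (15) to be at most $\bar\varepsilon2^{-R}$.

For $0\le h<R$ and $0\le i\le M$, let $t(h,i)$ be the first $t\ge-1$ with $e_t\le2^{-h}(1-\frac i{2M})$. For $t=t(h,i)$, inequalities (15) and $\mathcal S_t\subset\mathcal S_k$ give
$$\langle r_t,Dr_t\rangle\le2\bar\varepsilon\,2^{-h},\qquad e_t\ge2^{-h}\Big(1-\frac i{2M}-\frac1{4M}\Big). \tag{16}$$
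Both bounds are immediate if $t=-1$.

Let $Z$ be the matrix with the $RM$ columns $2^{h/2}(r_{t(h,i)}-r_{t(h,0)})$, where $i\ge1$. By (16),
$$\operatorname{tr}(Z^\top DZ)\le8\bar\varepsilon RM\le R .$$
The increments $2^{h/2}(r_{t(h,i)}-r_{t(h,i-1)})$ are mutually orthogonal, and by (16) their squared norms are at least $1/(4M)$. In particular, $RM\le\dim U_k\le2k$.

The matrix $Z$ is obtained from these increments by $R$ copies of the $M\times M$ triangular matrix of ones. As is well known, the $j$th singular value of that matrix is
$$\Big(2\sin\frac{(2j-1)\pi}{4M+2}\Big)^{-1}\ge\frac M{\pi j}.$$
Hence the singular values $\zeta_1\ge\zeta_2\ge\cdots$ of $Z$ satisfy $\zeta_i\ge\sqrt M/(2\pi\lceil i/R\rceil)$ for $i\le RM$.

The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Therefore $\sum_iD_i\zeta_i^2\le R$. By the Cauchy-Schwarz inequality and Lemma 6,
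$$26kR\ge\Big(\sum_{2i\le RM}\zeta_{2i}\sqrt{\varphi(\omega_i)}\Big)^2\ge\frac{MR^2}{36\pi^2}\Big(\sum_{R<i\le RM/2}\frac{\sqrt{\varphi(\omega_i)}}i\Big)^2 .$$
Let $\bar k=k/R$, so that $\bar k\ge M/2$. Since $\varphi$ is nondecreasing, the last inequality implies
$$\int_{1/(24\bar k)}^{M/(96\bar k)}\sqrt{\varphi(\omega)}\,\frac{d\omega}\omega\lesssim\sqrt{\bar k/M}.$$

It remains to bound the two ends of $\mathcal I$. Recall that $\varphi\le2$ on $[0,1/2]$. By (ii), $\bar k\gtrsim\sqrt{\kappa_E}$, so the part below $1/(24\bar k)$ is $O(1)$. The part above $M/(96\bar k)$ is at most $1+\sqrt2\log(48\bar k/M)$, where the interval $[1/2,1]$ is handled by the Cauchy-Schwarz inequality. Altogether, $1+\mathcal I\lesssim\sqrt{\bar k/M}$, which proves (iii). ∎

### D. The optimal iteration complexity

**Theorem 3.** Let Assumption 1 hold, with $\kappa_E\ge4$ and $\kappa_f\ge\kappa_0$. Suppose that $\varphi$ exists and is bounded away from zero on $[\kappa_E^{-1/2},1]$. For all sufficiently small $\delta$, the following hold.

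(a) If $\varphi$ is nondecreasing, then
$$k(\delta)\asymp\Big((1+\mathcal I)^2\sqrt{\kappa_f}+\sqrt{\kappa_E}\Big)\log\frac1\delta .$$

(b) In general,
$$\tau\sqrt{\kappa_f}+\sqrt{\kappa_E}\ \lesssim\ \frac{k(\delta)}{\log(1/\delta)}\ \lesssim\ \tau\sqrt{\kappa_f}\,\log\kappa_E+\sqrt{\kappa_E}.$$

(c) If $\varphi(\omega)$ is proportional to $\omega^{a-1}$ for some $a>0$, then, with constants that also depend on $a$,
$$\frac{k(\delta)}{\log(1/\delta)}\asymp\sqrt{\kappa_E}+\sqrt{\kappa_f}\cdot\begin{cases}1,&a>1,\\ \log^2\kappa_E,&a=1,\\ \kappa_E^{(1-a)/2},&a<1.\end{cases}$$

*Proof:* Part (b) follows from Theorems 1 and 2 and (4).

For the other parts, we estimate $\chi$. With $\omega=\sin y$, the function $(\sin(2^\ell y)/(2^\ell\sin y))^2$ is a polynomial of degree $2^\ell-1$ in $\sigma=\omega^2$. It equals one at zero and is at most $\min(1,(2^\ell\omega)^{-2})$. Let $\varphi_j$ be the mean of $\varphi$ on $(2^{-j-1},2^{-j}]$. Using this polynomial in the definition of $\lambda_{2^\ell-1}$ gives $b_\ell^2\lesssim\sum_j2^{-|j-\ell|}\varphi_j$. Consequently,
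$$\sqrt\chi\lesssim\sum_{j\ge0}\sqrt{\varphi_j}. \tag{17}$$

For nondecreasing $\varphi$, the right side of (17) is at most $C(1+\mathcal I)$. Theorems 1 and 2 then give (a), and (a) contains the cases $a\ge1$ of (c).

For $a<1$, inequality (17) gives $\chi\lesssim\kappa_E^{(1-a)/2}$. For the converse, we use the estimate of Christoffel functions for Jacobi weights [20, Sec. 6.3]: if $\deg p\le j$ and $j\ge1$, then
$$\max_{0\le\sigma\le j^{-2}}p(\sigma)^2\le C_a\,j^a\int_0^1p(\sigma)^2\sigma^{a/2-1}d\sigma .$$
For $j\le c_a\sqrt{\kappa_E}$ with $c_a$ small, this estimate shows that $[0,1/\kappa_E]$ carries at most half of the integral. Hence $\lambda_j\gtrsim j^{-a}$ in this range, and $\tau\gtrsim\kappa_E^{(1-a)/2}$. Theorems 1 and 2 complete the proof. ∎

**Remark 2.** Fix a positive nondecreasing profile $\bar\varphi$ on $(0,1]$, and let $\varphi$ be its normalized restriction to $[\kappa_E^{-1/2},1]$. By (a), the optimal cost per digit is of order $\sqrt{\max(\kappa_f,\kappa_E)}$, uniformly in both condition numbers, if and only if
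$$\int_0^1\sqrt{\bar\varphi(\omega)}\,\frac{d\omega}\omega<\infty .$$
Uniformly spread eigenvalues correspond to $a=2$. In that case, for $\kappa_f=\kappa_E=\kappa$, the cost is of order $\sqrt\kappa$, whereas the optimal worst-case cost is of order $\kappa$.

## V. Concluding remarks

For randomly oriented constraints, the distribution of the small eigenvalues decides whether the two condition numbers add or multiply. We obtained the optimal order of single-loop complexity for all positive nondecreasing densities and all power laws. For these ensembles, this answers the accelerated form of the question raised in [1].

The results are asymptotic, in that the dimension grows first and the number of iterations second. For general densities, a factor $\log\kappa_E$ separates the upper and lower bounds. We also leave open whether the optimal order can be reached with bounded memory, or without knowledge of $\nu$.

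## Appendix

*Proof of Lemma 1:* We use the conditioning technique of [21], in its form for Haar matrices [11]. Let $K\le(\log n)^3$ be the number of moves. Along with the transcript, reveal the restriction of $O^\top$ to $S$. By induction, the conditional law of $O$ is uniform among orthogonal matrices with this restriction, because each move reveals the image of at most one known vector:

- For a new root $u$, the vector $O^\top u$ is uniform on the unit sphere of $(O^\top S)^\perp$.
- For a product $Ev$, the vector $O^\top Ev=\Lambda O^\top v$ is already known. If $v'$ is its normalized component orthogonal to $O^\top S$, then the innovation is $Ov'$, which is uniform on the unit sphere of $S^\perp$.

Multiply each such uniform vector by an independent radius with the appropriate scaled chi distribution, and add an independent Gaussian component in the excluded subspace. This produces $\xi_i\sim\mathcal N(0,I/n)$, independent of the past, at mean-square distance $O(K/n)$ from the uniform vector. For a move that adds no direction, draw $\xi_i$ independently. The matrix $\Xi=[\xi_1,\dots,\xi_K]$ has independent Gaussian entries, and the total squared coupling error has mean $O(K^2/n)$.

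(a) Each $\xi_i^\top\psi(\Lambda)\xi_j$ has mean $\delta_{ij}\operatorname{tr}\psi(\Lambda)/n$ and variance $O(1/n)$. Hence $\Xi^\top\psi(\Lambda)\Xi-(\int\psi\,d\nu)I$ tends to zero in operator norm. The coupling transfers this to the roots.

(b) Fix $c,c'$ in the unit ball of $\mathbb R^K$. The two quantities $\|F_1(\Xi c)\pm F_2(\Xi c')\|$ are Lipschitz in $\Xi$, with bounded constants. By Gaussian concentration, they deviate from their root mean squares by more than a fixed $\delta$ with probability $e^{-\Omega(n\delta^2)}$. A $\delta$-net for $(c,c')$ has at most $(3/\delta)^{2K}$ points, and $\|\Xi\|\le2$ with probability tending to one. Thus the deviations are $o(1)$ uniformly in $(c,c')$. Polarization and the coupling give the claim.

(c) The vector $g$ is a combination of the later innovations, with a coefficient vector of unit norm. For each such innovation $g_i$, the projection of $Wg_i$ onto $S'$ has mean square at most $K\|W\|^2/(n-K)$. Summing over $i$ gives the claim. ∎

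*Proof of Proposition 1:* We first calibrate the proximal map. We then construct $r$ and $g$ by the message passing iteration of [10], [11].

*1) Calibration.* Following the auxiliary problem of the Gaussian min-max method [22], minimize $\mathbb Ef(X(\xi))$ over square-integrable maps $X$, subject to
$$\mathbb E\langle X,\xi\rangle\ge\big(\alpha\,\mathbb E\|X\|^2\big)^{1/2}.$$
This problem is strongly convex, and $X=\xi$ is strictly feasible. The minimizer is nonzero, because $\xi-c\nabla f(0)$ is a feasible descent direction at zero for small $c>0$. The multiplier is positive, because the unconstrained minimizer is a nonzero constant and is therefore infeasible. With $t^2=\mathbb E\|X\|^2/\alpha$, the optimality conditions become
$$\nabla f(X)=\eta(t\xi-X),\qquad\mathbb E\langle X,\xi\rangle=\alpha t$$
for some $\eta>0$. After rescaling, $t=1$ and $X=\operatorname{prox}_{f/\eta}$. It follows that $\mathbb E\|Y\|^2=1$ and $\mathbb E\langle Y,\xi\rangle=0$.

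Almost everywhere, the Jacobian $X'$ is symmetric, with eigenvalues between $\eta/(L+\eta)$ and $\eta/(m+\eta)$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}X'=\alpha n$, which yields the stated range of $\eta$. Consequently,
$$\theta_n:=\frac{\mathbb E\|Y'\|_F^2}n=1-\frac{\mathbb E\operatorname{tr}(X'-X'^2)}{n\beta^2}$$
is bounded away from one, uniformly in $n$.

Let $\xi,\xi'$ be jointly Gaussian copies with correlation $c\in[-1,1]$. Then $\mathbb E\langle Y(\xi),\xi'\rangle=c\,\mathbb E\langle Y(\xi),\xi\rangle=0$. The Hermite expansion gives $\mathbb E\langle Y(\xi),Y(\xi')\rangle=\sum_jH_jc^j$, where $H_j\ge0$, $\sum_jH_j=1$, and $\sum_jjH_j=\theta_n$. Since $1-c^j\le j(1-c)$, Lemma 1(b) implies, uniformly over unit vectors $g,g'\in G$,
$$\begin{gathered}\|Y(g)\|=1+o(1),\qquad\langle Y(g),g'\rangle=o(1),\\ \|Y(g)-Y(g')\|^2\le\theta_n\|g-g'\|^2+o(1).\end{gathered}\tag{18}$$

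*2) Iteration.* Let $\tilde T$ be a polynomial of degree $\lceil\log n\rceil$ that approximates $T$ on $\{0\}\cup[1/\kappa_E,1]$ with uniform error $o(1)$. Let $r^0$ be a root, inserting one if necessary. Repeat the following step $\lceil\log n\rceil$ times: compute $\tilde T(E)r^i$ by products, let $g^{i+1}$ be its normalized projection onto $G$, and insert $r^{i+1}=Y(g^{i+1})$.

Each $r^i$ lies in $S$, so by (18) it is within $o(1)$ of a unit vector in $U$. By Lemma 1(a), $T(E)r^i$ has norm $1+o(1)$, and its projection onto $U$ is $o(1)$. Therefore $g^{i+1}$ is well defined with probability tending to one, and $g^{i+1}=T(E)r^i+o(1)$. These errors are uniform in $i$, because every $g^i$ is exactly a unit vector in $G$. By (2) and (18),
$$\|g^{i+1}-g^i\|^2\le\theta_n\|g^i-g^{i-1}\|^2+o(1).$$
The last two iterates thus differ by $o(1)$. Let $g$ be the earlier one, and let $r$ be the normalization of $\Pi Y(g)$. Then (5) holds.

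*3) Identification of the solution.* We have $(P-\alpha I)T(E)=\beta I$. Applying $P-\alpha I$ to the first relation in (5) gives $Pg=\alpha g+\beta r+o(1)=X(g)+o(1)$. Since $\nabla f(X(g))=\eta(g-X(g))$, it follows that
$$\nabla f(Pg)=\eta(I-P)g+o(1).$$
The point $Pg$ is feasible, so strong convexity gives $m\|Pg-x^\star\|\le\|P\nabla f(Pg)\|=o(1)$. This proves (6). ∎
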